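\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\RS}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}

\title{A Corrected Convergence Theorem, with a Short Proof, for the Inexact Newton Backtracking Cayley Transform Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ling and Xu state that their backtracking Cayley transform method for inverse eigenvalue problems with distinct eigenvalues converges with R-order $\beta\in(1,2]$ whenever the iterates have an accumulation point with invertible Jacobian. Their proof also uses an unstated hypothesis, that the approximate eigenvectors are close to exact ones. We show that the statement is false without such a hypothesis, even if the accumulation point is a solution. We give a short, self-contained proof under the added assumption that the approximate eigenvectors tend to the exact ones along a subsequence converging to that point. This assumption follows from the one that Ling and Xu use. It is necessary and sufficient for the iterates to converge to a solution with the Rayleigh quotients tending to the given eigenvalues, and it yields R-order at least $2$.
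\end{abstract}

\section{Introduction}

Let $A_0,\ldots,A_n$ be real symmetric $n\times n$ matrices, and put
\[
A(c)=A_0+\sum_{j=1}^n c_jA_j,\qquad c\in\RS^n .
\]
Given $\lambda^*=(\lambda_1^*,\ldots,\lambda_n^*)^\top$, the inverse eigenvalue problem (IEP) asks for a vector $c$ such that $A(c)$ has the eigenvalues $\lambda_i^*$; see \cite{CG} for applications. We assume throughout that $\lambda_1^*<\cdots<\lambda_n^*$. Let $q_1(c),\ldots,q_n(c)$ be orthonormal eigenvectors of $A(c)$, ordered by increasing eigenvalue. The Jacobian $J(c)$ has entries $q_i(c)^\top A_jq_i(c)$.

Newton's method for the IEP needs these eigenvectors at every iterate. The Cayley transform method of Friedland, Nocedal and Overton \cite{FNO} updates an orthogonal matrix $P_k$ of approximate eigenvectors instead. Local convergence is known for this method, for its inexact and Ulm-like variants \cite{BCM,SL}, and for a related method based on matrix equations \cite{Ai}. Ling and Xu \cite{LX} added the backtracking of Eisenstat and Walker \cite{EW}, measuring progress by the vector $\rho^k$ of Rayleigh quotients. Their main result \cite[Theorem 3.1]{LX} asserts the following.

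\begin{quote}
(LX) If the iterates $c^k$ accumulate at a point $c^*$ with $J(c^*)$ invertible, then $\rho^k\to\lambda^*$ and $c^k\to c^*$, with R-order $\beta$. Here $\beta\in(1,2]$ is a parameter of the method.
\end{quote}

The proof relies on \cite[Corollary 3.2]{LX}, which assumes that $\|P_k-Q_*\|$ is eventually below an explicit constant. The orthogonal matrix $Q_*$ is defined by $Q_*^\top A(c^*)Q_*=\diag(\lambda^*)$, so $c^*$ is also taken to be a solution. Neither assumption is stated in (LX) or derived from its hypotheses.

Our aim is to determine when the conclusion holds and to prove it simply. We do not prove (LX) as printed, because it is false. We prove the following.
\begin{itemize}
\item Suppose that $J(c^*)$ is invertible and that, along a subsequence, $c^k\to c^*$ and $P_k$ tends to an eigenvector matrix at $c^*$. Then $c^*$ is a solution and all conclusions of (LX) hold, with R-order at least $2$. Conversely, this condition on $P_k$ holds whenever $c^k$ tends to a solution $c^*$ and $\rho^k\to\lambda^*$ (Theorem \ref{th:main}).
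\item The unstated assumptions of \cite{LX} imply this condition, with the same explicit constant (Corollary \ref{cor:LX}). So the theorem is recovered in full under the assumptions that its original proof uses.
\item With no condition on $P_k$, (LX) fails for $n=4$. In a larger example it fails although $c^*$ is a solution (Section \ref{sec:ex}).
\end{itemize}

The argument in \cite{LX} has eleven lemmas and three corollaries. It imports the semismoothness of eigenvalues, a bound for matrix logarithms and a recursion for the eigenvector error. Theorem \ref{th:main} needs one elementary lemma and no outside result. Two observations account for the saving. First, all errors can be read off from the diagonal and off-diagonal parts of $P_k^\top A(c^k)P_k$, so no eigenvector perturbation theory is needed. Second, there is no need to show that full steps are eventually accepted: near a solution, a full step can be rejected only if $\rho^k-\lambda^*$ is already quadratically small.

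Several ingredients are not new. The expansion in Lemma \ref{lem:step} is the one on which the method of \cite{FNO} is built, and the argument that step lengths cannot collapse is standard for backtracking \cite{EW}. The full matrix residual is used in Riemannian inexact Newton methods such as \cite{ZBJ}. It is also used in the recent global method of Yu, Wang, Shen and Li \cite{YWSL} for inverse singular values, whose theorems likewise concern joint accumulation points of the parameters and the orthogonal factors. Those line searches damp the update of the orthogonal factors and monitor the whole residual. The line search of \cite{LX} does neither, so their results do not apply to it.

Section 2 recalls the method, Section 3 proves the convergence theorem, and Section 4 gives the counterexamples.

\section{The Inexact Newton-Type Method}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $[X,Z]=XZ-ZX$, and $\Lambda^*=\diag(\lambda^*)$. For a matrix $B$, let $d(B)$ be the vector of its diagonal entries and $\off(B)$ its off-diagonal part. For symmetric $B$, define a skew-symmetric matrix $Y=Y(B)$ and an orthogonal matrix $U=U(B)$ by
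\[
Y_{ij}=\frac{B_{ij}}{\lambda_j^*-\lambda_i^*}\quad(i\ne j),\qquad
U=(I+\tfrac12Y)(I-\tfrac12Y)^{-1}.
\]
Thus
\begin{equation}\label{eq:Y}
[Y,\Lambda^*]=\off(B).
\end{equation}

\begin{algorithm}[{\cite[Algorithm 2.1]{LX}}]\label{alg}
Fix $\xi,\bar\eta_0\in(0,1)$, $\eta_{\max}\in[0,1)$, $\beta\in(1,2]$ and $0<\theta_{\min}<\theta_{\max}<1$. Choose $c^0$ and put $P_0=[q_1(c^0),\ldots,q_n(c^0)]$. For $k=0,1,\ldots$ do the following.
\begin{enumerate}
\item Put $\rho^k=d(P_k^\top A(c^k)P_k)$ and $r_k=\|\rho^k-\lambda^*\|$. Let $J_k$ be the matrix whose $j$th column is $d(P_k^\top A_jP_k)$.
\item Find $s^k$ such that
\begin{equation}\label{eq:inexact}
\|J_ks^k+\rho^k-\lambda^*\|\le\bar\eta_kr_k,
\end{equation}
where $\bar\eta_k=\min\{(r_k/\|\lambda^*\|)^\beta,\ (r_k/r_{k-1})^\beta,\ \eta_{\max}\}$ for $k\ge1$.
\item For a trial step length $t\in(0,1]$, put
\[
B_k(t)=P_k^\top A(c^k+ts^k)P_k,\quad U_k(t)=U(B_k(t)),\quad
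\rho^k(t)=d\bigl(U_k(t)^\top B_k(t)U_k(t)\bigr).
\]
Starting from $t=1$, keep replacing $t$ by $\theta t$, with some $\theta\in[\theta_{\min},\theta_{\max}]$ each time, until
\begin{equation}\label{eq:test}
\|\rho^k(t)-\lambda^*\|\le\bigl(1-\xi t(1-\bar\eta_k)\bigr)r_k .
\end{equation}
\item With the accepted value $t=t_k$, set $c^{k+1}=c^k+t_ks^k$ and $P_{k+1}=P_kU_k(t_k)$.
\end{enumerate}
\end{algorithm}

In the notation of \cite{LX}, $\Delta c^k=ts^k$ and $\eta_k=1-t(1-\bar\eta_k)$. The Rayleigh quotients are recomputed for each trial, so that $\rho^{k+1}=\rho^k(t_k)$, as the analysis in \cite{LX} requires. The formula for $\bar\eta_k$ presupposes $\lambda^*\ne0$, which is automatic for $n\ge2$; its middle term is omitted if $r_{k-1}=0$. Like (LX), our results concern infinite sequences generated by the algorithm. We do not claim that step 3 always terminates.

We record three immediate consequences. By \eqref{eq:test}, $r_k$ is nonincreasing and
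\begin{equation}\label{eq:decrease}
\xi(1-\eta_{\max})\,t_kr_k\le r_k-r_{k+1}\qquad(k\ge1).
\end{equation}
Since $\min\{1,x^\beta\}\le x$ for $x\ge0$,
\begin{equation}\label{eq:eta}
\bar\eta_k\le r_k/\|\lambda^*\|\qquad(k\ge1).
\end{equation}
Finally, $d(B_k(t))=\rho^k+tJ_ks^k$ because $A$ is affine, so \eqref{eq:inexact} gives
\begin{equation}\label{eq:linear}
\|d(B_k(t))-\lambda^*\|\le\bigl(1-t(1-\bar\eta_k)\bigr)r_k .
\end{equation}

\section{Convergence Analysis}

Put
\[
b_k=\|\off(P_k^\top A(c^k)P_k)\|_F,\qquad e_k=r_k+b_k,\qquad z_k=(c^k,P_k),
\]
and give pairs the norm $\|(c,P)\|=\|c\|+\|P\|$. An \emph{eigenvector matrix at} $c$ is a matrix of the form $[\pm q_1(c),\ldots,\pm q_n(c)]$. The following lemma contains all the estimates needed for the theorem.

\begin{lemma}\label{lem:step}
Let $J(c^*)$ be invertible, let $Q$ be an eigenvector matrix at $c^*$, and put $z^*=(c^*,Q)$. There are $\varepsilon,C>0$ such that, whenever $k\ge1$ and $\|z_k-z^*\|\le\varepsilon$,
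\begin{gather}
\|\rho^k(t)-\lambda^*\|\le\bigl(1-t(1-\bar\eta_k)\bigr)r_k+C(b_k+tr_k)^2\qquad(0<t\le1),\label{eq:trial}\\
\|z_{k+1}-z_k\|\le Ce_k,\qquad e_{k+1}\le Ce_k^2.\label{eq:quad}
\end{gather}
\end{lemma}

\begin{proof}
The matrix $J_k$ is a continuous function of $P_k$, with value $J(c^*)$ at $Q$. Choose $\varepsilon$ so that $J_k^{-1}$ exists and is uniformly bounded when $\|z_k-z^*\|\le\varepsilon$. For such $k$, the numbers $e_k$ are bounded, and $s^k=O(r_k)$ by \eqref{eq:inexact}. All implied constants are independent of $k$ and $t$.

Write $B=B_k(t)$, $Y=Y(B)$, $U=U(B)$, $D=B-\off(B)$ and $h=b_k+tr_k\le e_k$. Then $B$ is bounded, $\off(B)$ and $Y$ are $O(h)$, and $D-\Lambda^*=O(r_k)$ by \eqref{eq:linear}. Skew-symmetry gives $\|(I-\frac12Y)^{-1}\|\le1$, so
\[
U=I+Y+\tfrac12Y^2(I-\tfrac12Y)^{-1}=I+Y+O(h^2).
\]
Using \eqref{eq:Y} in the last step, we obtain
\begin{align}
U^\top BU&=B+[B,Y]+O(h^2)=D+\off(B)+[D,Y]+O(h^2)\notag\\
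&=D+[D-\Lambda^*,Y]+O(h^2).\label{eq:expand}
\end{align}
A commutator with a diagonal matrix has zero diagonal. Hence the diagonal of \eqref{eq:expand}, together with \eqref{eq:linear}, gives \eqref{eq:trial}. At $t=t_k$, the off-diagonal part gives $b_{k+1}=O(r_kh+h^2)=O(e_k^2)$. Also $\|z_{k+1}-z_k\|\le\|s^k\|+\|U-I\|=O(e_k)$.

It remains to bound $r_{k+1}$. If $t=1$ is accepted, then $\|\rho^k(1)-\lambda^*\|=r_{k+1}$. If it is rejected, then $\|\rho^k(1)-\lambda^*\|>(1-\xi)r_k\ge(1-\xi)r_{k+1}$. In both cases, \eqref{eq:trial} and \eqref{eq:eta} yield
\[
(1-\xi)r_{k+1}\le\|\rho^k(1)-\lambda^*\|\le\bar\eta_kr_k+O(e_k^2)=O(e_k^2).\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let the given eigenvalues be distinct, let $\{(c^k,P_k)\}$ be an infinite sequence generated by Algorithm \ref{alg}, and let $J(c^*)$ be invertible. The following are equivalent.
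\begin{enumerate}
\item[\rm(a)] For some eigenvector matrix $Q$ at $c^*$, the pair $(c^*,Q)$ is an accumulation point of $\{(c^k,P_k)\}$.
\item[\rm(b)] The vector $c^*$ solves the IEP, $c^k\to c^*$, and $\rho^k\to\lambda^*$.
\end{enumerate}
When they hold, there are $m$ and $C'$ such that
\begin{equation}\label{eq:rate}
\|c^k-c^*\|+\|P_k-Q\|+\|\rho^k-\lambda^*\|\le C'\,2^{-2^{k-m}}\qquad(k\ge m).
\end{equation}
In particular, the R-order of convergence is at least $2$, and hence at least $\beta$.
\end{theorem}

\begin{proof}
Assume (a), and take $z^*,\varepsilon,C$ from Lemma \ref{lem:step}. Let $z_k\to z^*$ along the index set $\mathcal I$. Since $Q^\top A(c^*)Q$ is diagonal, $b_k\to0$ along $\mathcal I$.

We first show that $r=\lim r_k$ is zero. If not, $t_k\to0$ by \eqref{eq:decrease}. Fix $\tau\in(0,1)$. For large $k\in\mathcal I$ we have $t_k<\theta_{\min}\tau$, so some trial value $t\in[\theta_{\min}\tau,\tau]$ was rejected. This $t$ satisfies \eqref{eq:trial} but not \eqref{eq:test}, whence
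\[
(1-\xi)(1-\eta_{\max})\theta_{\min}\tau r_k\le C(b_k+\tau r_k)^2 .
\]
Letting $k\to\infty$ in $\mathcal I$ gives $(1-\xi)(1-\eta_{\max})\theta_{\min}\le C\tau r$, which is false for small $\tau$. Thus $r=0$.

Now $e_k\to0$ along $\mathcal I$, so we can choose $m\ge1$ with
\[
Ce_m\le\tfrac12,\qquad \|z_m-z^*\|+2Ce_m\le\varepsilon .
\]
If $z_m,\ldots,z_k$ lie within $\varepsilon$ of $z^*$, then \eqref{eq:quad} gives $e_{j+1}\le e_j/2$ for $m\le j\le k$, and $\|z_{k+1}-z_m\|\le2Ce_m$. So $z_{k+1}$ also lies within $\varepsilon$ of $z^*$, and by induction \eqref{eq:quad} holds for all $k\ge m$. The steps are therefore summable, and $z_k$ converges to its accumulation point $z^*$, with
\[
\|z_k-z^*\|\le C\sum_{j\ge k}e_j\le2Ce_k,\qquad Ce_k\le(Ce_m)^{2^{k-m}}\le2^{-2^{k-m}} .
\]
This proves \eqref{eq:rate}. Since $e_k\to0$, we get $Q^\top A(c^*)Q=\Lambda^*$, and (b) follows.

Conversely, (b) gives $b_k^2=\|A(c^k)\|_F^2-\|\rho^k\|^2\to0$. The orthogonal matrices $P_k$ have an accumulation point $Q$, and it satisfies $Q^\top A(c^*)Q=\Lambda^*$. As the $\lambda_i^*$ are distinct, $Q$ is an eigenvector matrix at $c^*$.
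\end{proof}

The proof is complete. For comparison with \cite{LX}, we show that the hypothesis of \cite[Corollary 3.2]{LX}, with the largest constant allowed there, implies (a).

\begin{corollary}\label{cor:LX}
Let the given eigenvalues be distinct, and let $c^*$ be an accumulation point of $\{c^k\}$ with $J(c^*)$ invertible. Suppose that $Q_*^\top A(c^*)Q_*=\Lambda^*$ with $Q_*$ orthogonal. Put $M=\|J(c^*)^{-1}\|$ and $\alpha=\max_{j\ge1}\|A_j\|$. If
\[
\|P_k-Q_*\|\le\delta_1:=\frac1{4n\alpha M}\qquad\text{for all large }k,
\]
then {\rm(a)}, {\rm(b)} and \eqref{eq:rate} hold with $Q=Q_*$.
\end{corollary}

\begin{proof}
Throughout, $k$ is large. Each column of $J(c^*)$ has norm between $1/M$ and $\sqrt n\,\alpha$, so $\delta_1\le1/(4\sqrt n)$. For $n=1$ this forces $P_k=Q_*$, which gives (a). Let $n\ge2$, so that $\delta_1<1/5$.

The entries of $J_k-J(c^*)$ are at most $2\alpha\delta_1$ in modulus. Hence $\|J_k-J(c^*)\|\le1/(2M)$, $\|J_k^{-1}\|\le2M$ and $\|c^{k+1}-c^k\|\le4Mt_kr_k$. These bounds are summable by \eqref{eq:decrease}, so $c^k\to c^*$.

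Put $H_k=Q_*^\top P_k$, $\bar H_k=\frac12(H_k+H_{k+1})$ and $Y_k=Y(B_k(t_k))$. The Cayley update reads
\begin{equation}\label{eq:H}
H_{k+1}-H_k=\bar H_kY_k .
\end{equation}
Since $H_k$, $H_{k+1}$ and $\bar H_k$ lie within $1/5$ of $I$, this gives $\|Y_k\|\le\frac{2/5}{4/5}=\frac12$. Let $G_k=[\Lambda^*,H_k]$ and $N_k=\off(H_k^\top G_k)$. As $c^{k+1}\to c^*$, we have $B_k(t_k)=\Lambda^*+H_k^\top G_k+o(1)$, so $[Y_k,\Lambda^*]=N_k+o(1)$. Taking the commutator of \eqref{eq:H} with $\Lambda^*$ gives
\[
G_{k+1}=(G_k-N_k)+(I-\bar H_k)N_k+\tfrac12(G_k+G_{k+1})Y_k+o(1).
\]
Here $\|N_k\|_F\le\|G_k\|_F$, and $G_k-N_k=\off((I-H_k^\top)G_k)$ because $G_k$ has zero diagonal. So the finite number $\ell=\limsup\|G_k\|_F$ satisfies $\ell\le(\frac15+\frac15+\frac12)\ell$, and $\ell=0$. The $\lambda_i^*$ being distinct, $\off(H_k)\to0$. Since $H_k$ is orthogonal and within $1/5$ of $I$, it follows that $H_k\to I$. This is (a), and Theorem \ref{th:main} applies.
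\end{proof}

\section{Counterexamples}\label{sec:ex}

Shortening the step need not shorten the rotation, because $Y(B_k(t))$ tends to zero with $t$ only if $b_k=0$. We use this to construct runs in which each rotation merely exchanges approximate eigenvectors.

Let $\one=(1,\ldots,1)^\top$, suppose that $\one^\top\lambda^*\ne0$, and select two disjoint pairs of indices. Let $S$ be the permutation matrix that exchanges the members of each pair, and put $\lambda_\pm=\frac12(\lambda^*\pm S\lambda^*)$. Let $K_{ij}=2|\lambda_i^*-\lambda_j^*|$ if $\{i,j\}$ is one of the pairs, and $K_{ij}=0$ otherwise. Consider
\begin{equation}\label{eq:family}
A(c)=\diag(c)+\sigma(c)K,\qquad \sigma(c)=\frac{\one^\top c}{\one^\top\lambda^*}.
\end{equation}
Take $\xi\le\frac12$ and $\theta_{\min}\le0.1\le\theta_{\max}$, with the other parameters arbitrary. This includes the values used in the experiments of \cite{LX}.

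\begin{lemma}\label{lem:stall}
Let $c^*=\lambda_++u$, where $u$ is orthogonal to $\one$ and to $\lambda_-$, and $\|u\|^2\le0.7\|\lambda_-\|^2$. Then Algorithm \ref{alg}, applied to \eqref{eq:family}, has an infinite run with $c^k\to c^*$ and $r_k\ge\|\lambda_-\|>0$ for all $k$. If $A(c^*)$ has simple eigenvalues and $c_i^*\ne c_j^*$ for both pairs $\{i,j\}$, then $J(c^*)$ is invertible.
\end{lemma}

\begin{proof}
Suppose that $P_k$ equals $S^k$ up to the signs of its entries. Then $J_k=S^k$ and $\rho^k=S^kc^k$. At a trial point $c$ with $\sigma(c)=1$, the matrix $\frac12Y$ is $\pm\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ on each pair and zero elsewhere. So $U$ equals $S$ up to signs, and the trial vector of Rayleigh quotients is $S^{k+1}c$. All our trial points will have $\sigma=1$, so this description persists.

For $k\ge1$, define
\[
t_k=10^{-k-1},\qquad \pi_k=\prod_{j\ge k}\frac1{1-t_j},\qquad
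x_k=\sum_{j\ge k}(-1)^{j-k}\,t_j\frac{\pi_k}{\pi_{j+1}} .
\]
Then $1\le\pi_k\le90/89$ and
\begin{equation}\label{eq:rec}
\pi_{k+1}=(1-t_k)\pi_k,\qquad x_{k+1}=t_k-(1-t_k)x_k .
\end{equation}
The series alternates with decreasing terms, so $0<x_k\le1.02\,t_k$. Then \eqref{eq:rec} gives $x_k\ge0.89\,t_k$. We claim that, with $\theta=0.1$ throughout, the algorithm can generate
\[
c^k=\lambda_+-(-1)^kx_k\lambda_-+\pi_ku\qquad(k\ge1).
\]
These vectors have $\sigma(c^k)=1$ and tend to $c^*$.

Choose $c^0$ with increasing entries, zero sum and large norm. Then $A(c^0)$ is diagonal, we may take $P_0=I$, and $r_0$ is large. For $s^0=c^1-c^0$ and $t=1$, the left sides of \eqref{eq:inexact} and \eqref{eq:test} are the fixed numbers $\|c^1-\lambda^*\|$ and $\|Sc^1-\lambda^*\|$. So both conditions hold, and $c^1$ is reached.

For $k\ge1$, take the exact solution $s^k=S^k\lambda^*-c^k$ of the Jacobian equation. It has zero sum, and $c^k+t_ks^k=c^{k+1}$ by \eqref{eq:rec}. With $L=\|\lambda_-\|^2$ and $W=\|u\|^2$, orthogonality gives
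\begin{align*}
r_k^2&=(1+x_k)^2L+\pi_k^2W,\\
\|\rho^k(t)-\lambda^*\|^2&=\bigl(1-x_k+t(1+x_k)\bigr)^2L+(1-t)^2\pi_k^2W .
\end{align*}
In particular $r_k^2\ge L$. Every $t\ge10\,t_k$ is rejected, because dropping the terms in $t^2$ gives
\[
\|\rho^k(t)-\lambda^*\|^2-r_k^2\ge-4x_kL+2t\bigl((1-x_k^2)L-\pi_k^2W\bigr)\ge(\tfrac12t-4x_k)L>0 .
\]
At $t=t_k$, the coefficient of $L$ is $(1+x_{k+1})^2$. Since $x_k-x_{k+1}\ge0.78\,t_k$, we have $1+x_{k+1}\le(1-\frac12t_k)(1+x_k)$. Hence $\|\rho^k(t_k)-\lambda^*\|\le(1-\frac12t_k)r_k$, and $t_k$ is accepted. This proves the claim.

For the last assertion, let $J(c^*)v=0$, that is, $q_i(c^*)^\top A(v)q_i(c^*)=0$ for all $i$. Summing over $i$ gives $\one^\top v=0$, so $A(v)=\diag(v)$. Each eigenvector of $A(c^*)$ is supported on one pair or on one unpaired index. An unpaired index $i$ gives $v_i=0$. A pair $\{i,j\}$, with eigenvectors $(\cos\phi,\sin\phi)$ and $(-\sin\phi,\cos\phi)$, gives
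\[
v_i\cos^2\phi+v_j\sin^2\phi=v_i\sin^2\phi+v_j\cos^2\phi=0 .
\]
Here $\cos^2\phi\ne\sin^2\phi$ because $c_i^*\ne c_j^*$. Thus $v=0$.
\end{proof}

In these runs $U_k(t)$ does not depend on $t$ for $k\ge1$. They are therefore also valid if the approximate eigenvectors are kept fixed during the backtracking loop.

\medskip
EXAMPLE 1. Take $\lambda^*=(1,3,5,7)^\top$, the pairs $\{1,2\}$ and $\{3,4\}$, and $u=\frac12(-1,1,1,-1)^\top$. Then $\lambda_-=(-1,1,-1,1)^\top$ and $c^*=(1.5,\,2.5,\,6.5,\,5.5)^\top$. The matrix $A(c^*)$ has the simple eigenvalues $2\pm\frac12\sqrt{65}$ and $6\pm\frac12\sqrt{65}$. By Lemma \ref{lem:stall}, there is a run with $c^k\to c^*$ and $J(c^*)$ invertible, but $\|\rho^k-\lambda^*\|\ge2$ for all $k$. So (LX) is false.

\medskip
EXAMPLE 2. Let $n=172$, index the coordinates by $i=-85,\ldots,86$, and take $\lambda_i^*=i$. Use the pairs $\{-21,21\}$ and $\{-20,22\}$, on which $K_{ij}=84$. Put
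\[
(c^*_{-21},c^*_{21})=(-13,13),\qquad(c^*_{-20},c^*_{22})=(14,-12),
\]
and, for the unpaired indices,
\[
c_i^*=\begin{cases}i+2,&i\le-22,\\ i,&-19\le i\le20,\\ i-2,&i\ge23.\end{cases}
\]
The vector $u=c^*-\lambda_+$ is orthogonal to $\one$ and to $\lambda_-$. Moreover,
\[
\|u\|^2=4\cdot13^2+128\cdot2^2=1188<0.7\cdot1764=0.7\|\lambda_-\|^2 .
\]
Since $13^2+84^2=85^2$, the two $2\times2$ blocks of $A(c^*)$ have eigenvalues $\pm85$ and $1\pm85$. The remaining diagonal entries are $-83,\ldots,84$. Thus $c^*$ solves the IEP. By Lemma \ref{lem:stall}, $J(c^*)$ is invertible and there is a run with $c^k\to c^*$, but $\|\rho^k-\lambda^*\|\ge42$ for all $k$. So (LX) remains false when $c^*$ is assumed to be a solution.

\end{document}
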